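\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
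\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\slack}{slack}

\begin{document}

\title{\bfseries Global sums versus global minima in high-dimensional distributed convex optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed linesearch methods exchange vectors between neighbours and also reduce scalars over the whole network, by a sum or by a minimum. We determine how many rounds of neighbour communication such reductions can save, on every connected graph, up to absolute constants and the word length. Let $d$ be the dimension, $\Delta$ the diameter and $K$ the accelerated iteration count of the problem class. With sums, order $\Delta K$ rounds are needed until order $dK$ scalars are reduced, and then no rounds are needed. With minima, the optimal alternatives to $\Delta K$ rounds are $Kr_k/\sqrt k$ rounds together with $dK\sqrt k$ scalars, where $r_k$ is the $k$-centre radius of the graph. The results cover strongly convex, smooth and Lipschitz composite problems. They assume that the dimension is polynomially large and that the condition number, or the inverse accuracy, is large compared with the number of agents. The lower bounds hold for all randomised algorithms, with unlimited local computation, in which each agent sends at most $d^{2-\gamma}$ bits to its neighbours.
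\end{abstract}

\paragraph{Keywords:} Communication complexity, distributed optimisation, global reduction, lower bounds, random projections, variance reduction.

\paragraph{Mathematics Subject Classification (MSC 2020):} 90C25, 68W15, 68Q11, 90C60, 60B20.

\section{Introduction}

Suppose that $n\geq2$ agents occupy the vertices of a connected graph and wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Psi(x):=\sum_{i=1}^n\big(f_i(x)+h_i(x)\big),
\end{equation}
where the convex function $f_i$ and the smooth convex function $h_i$ are known only to agent $i$. Classical methods such as PG-EXTRA \cite{shi} communicate only along edges. Atenas, Dao and Tam \cite{adt} equip PG-EXTRA with a linesearch by admitting a second kind of communication, in which one scalar per agent is reduced over the entire network. They give two procedures, one based on a global \emph{sum} and one on a global \emph{minimum}. A global minimum or maximum is also used in \cite{ksg,cks,xag}.

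In these works the reductions serve to choose stepsizes. Once they are available, however, an algorithm may use them for any purpose, and they carry information across the network at once. This raises two questions. How many rounds of neighbour communication can they replace? Does it matter whether the network computes sums or minima?

The published lower bounds that we know do not answer these questions. Let $K$ stand for $\sqrt\kappa\log(1/\varepsilon)$, $\varepsilon^{-1/2}$ or $\varepsilon^{-1}$ in the strongly convex, smooth or composite case, and let $\Delta$ be the diameter. The bounds of order $K$ in \cite{as} and $\Delta K$ in \cite{scaman17,scaman18} restrict the iterates to linear spans, and the recent bounds in \cite{yk,tyurin} also concern oracle-based models. Multi-round bounds without such assumptions are posed as a question in \cite{as}. The bit complexity bounds in \cite{tl,ak,ghadiri} need no span assumption, but they do not capture the factor $K$; the dependence on $\kappa$ is left open in \cite{ak}. Networks that combine local and global communication have been studied for graph problems and information dissemination \cite{augustine,chang}, where the growth of neighbourhoods is known to matter.

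We answer both questions on every graph, in a high-dimensional regime. Let $R$ count the rounds and $Q$ the reduced scalars, and let $r_k$ be the least radius for which $k$ balls cover the graph. Theorem~\ref{th:main} shows that the following budgets suffice, and that every sufficient budget is at least as large as one of them, up to absolute constants and a factor of the word length in $Q$.
\begin{center}
\begin{tabular}{ll}
\toprule
Reduction & Budgets $(R,Q)$\\
\midrule
sum & $(\Delta K,\,0)$ and $(0,\,dK)$\\
minimum & $(\Delta K,\,0)$ and $\big(Kr_k/\sqrt k,\ dK\sqrt k\big)$ for $k=1,\dots,n$\\
\bottomrule
\end{tabular}
\end{center}
The regime is that of Assumption~\ref{a:regime}. The dimension exceeds a fixed power of $K/\varepsilon$, each agent sends at most $d^{2-\gamma}$ bits to its neighbours, and $K$, without its logarithmic factor, exceeds a multiple of $\sqrt n\log(2n)$. Thus a few scalars per round cannot lower the order $\Delta K$, however they are used. With many scalars, the two reductions differ polynomially. On a ring with $d$ scalars per round, sums give about $K$ rounds and minima about $n^{1/4}K$.

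The upper bounds combine clustering with accelerated variance reduction \cite{katyusha,mig}. The main work is in the lower bound. Its factor $\sqrt k$ is familiar from finite-sum oracle complexity \cite{ws}, but a direct sum of hard instances does not give it here, since each summand can be handled with proportionally shorter messages. We instead give each of $k$ distant agents a random projection of rank about $d/k$. Related random matrices are hard for matrix--vector algorithms \cite{bhsw,dem}. The solution is a series of non-backtracking products of these matrices, which may be viewed as a linear form of pointer chasing \cite{nw,fischer}. We prove that the publicly known part of this series advances by a bounded number of terms per exchange of long messages, and per $kd$ bits of unrestricted interaction.

Section~\ref{s:prelim} fixes the notation and the model. Section~\ref{s:abstract} proves a lower bound for abstract protocols. Section~\ref{s:network} constructs the algorithm, transfers the lower bound to networks and derives the main theorem. Section~\ref{s:conclusion} lists what remains open.

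\section{Preliminaries}\label{s:prelim}

\subsection{General definitions and notations}

We write $[k]=\{1,\dots,k\}$, $\ball$ for the closed unit ball and $e_1$ for the first coordinate vector. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Shannon entropy of a finite partition $\cP$ is $\Ent(\cP)$, with natural logarithms, and $\E_\cP$ is conditional expectation given $\cP$. All maps are measurable, and null sets are ignored.

Let $\sigma$ be the Haar probability measure on the unitary group $\mathrm U(m)$, with the Frobenius metric. It satisfies a logarithmic Sobolev inequality with constant $6/m$ \cite{meckes}. We use the following standard consequences, the second of which is due to Otto and Villani \cite{ov}.

\begin{lemma}\label{l:lsi}
The following hold.
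\begin{enumerate}
\item On any finite power of $\mathrm U(m)$, smooth functions satisfy the Poincar\'e inequality $\Var\phi\leq (C/m)\E|\nabla\phi|^2$. A real $L$-Lipschitz function exceeds its median by $t$ with probability at most $C\exp(-cmt^2/L^2)$.
\item If $U$ has law $\sigma(\cdot\mid X)$, then it can be coupled with $U^0\sim\sigma$ so that $\E\|U-U^0\|_F^2\leq(12/m)\log(1/\sigma(X))$.
\end{enumerate}
\end{lemma}

\subsection{Distributed optimisation with global reductions}

In \eqref{eq:problem}, let $\nabla h_i$ be $L_i$-Lipschitz and let $f_i$ be $G_i$-Lipschitz. We normalise so that $\sum_iL_i\leq1$, $\sum_iG_i\leq1$, and $\Psi$ has a minimiser $x^*\in\ball$. Three tasks are considered.
\begin{center}
\begin{tabular}{lllll}
\toprule
Task & Restriction & Goal & $K_0$ & $K$\\
\midrule
(SC) & $f_i=0$, $\Psi$ is $\kappa^{-1}$-strongly convex & $\|\hat x-x^*\|\leq\varepsilon$ & $\sqrt\kappa$ & $K_0\log(1/\varepsilon)$\\
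(S) & $f_i=0$ & $\Psi(\hat x)-\Psi(x^*)\leq\varepsilon$ & $\varepsilon^{-1/2}$ & $K_0$\\
(C) & none & $\Psi(\hat x)-\Psi(x^*)\leq\varepsilon$ & $\varepsilon^{-1}$ & $K_0$\\
\bottomrule
\end{tabular}
\end{center}

\begin{definition}[Algorithms and budgets]\label{d:model}
Each agent knows its own functions completely and has unlimited computing power. The graph, all the constants above and a random seed are common knowledge. Two operations are available.
\begin{enumerate}
\item In a \emph{round}, each agent sends one message to all its neighbours. The message is taken from a prefix-free set of binary strings.
\item In a \emph{reduction}, each agent contributes a $w$-bit integer, and all agents learn the sum modulo $2^w$, or the minimum, of the contributions.
\end{enumerate}
The order of the operations and the prefix-free sets may depend on the seed and on the results of earlier reductions. At the end, a designated agent outputs $\hat x$. The algorithm has \emph{budget} $(R,Q)$ if it never uses more than $R$ rounds and $Q$ reductions. It \emph{solves} a task if it reaches the goal with probability at least $2/3$ on every instance, for every permitted choice of $(L_i)$ and $(G_i)$.
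\end{definition}

Finite precision is essential to the question, since one exact real number can encode a whole function. Separate messages to different neighbours are covered by concatenation.

\begin{assumption}[High-dimensional regime]\label{a:regime}
For some $\gamma\in(0,1/4]$, each agent sends at most $d^{2-\gamma}$ bits over all rounds, and
\[
\varepsilon\leq1/C_0,\qquad K_0\geq C_0\sqrt n\log(2n),\qquad d\geq C_\gamma(K/\varepsilon)^{C_0/\gamma},\qquad C_0\log d\leq w\leq\sqrt d.
\]
Here $C_0$ is a sufficiently large absolute constant, and $C_\gamma\geq1$ is sufficiently large in terms of $\gamma$.
\end{assumption}

Finally, $r_k$ denotes the least integer $r$ such that every agent is within distance $r$ of some set of $k$ agents. Thus $\Delta/2\leq r_1\leq\Delta$, $r_k\geq1$ for $k<n$, and $r_n=0$.

\section{A lower bound for abstract protocols}\label{s:abstract}

Fix integers $k,T\geq2$, a multiple $m=kp$ of $k$, and a number $B\geq0$, which will bound the entropy of a transcript. Throughout this section we assume that
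\begin{equation}\label{eq:nu}
\nu:=\frac{(B+m)\log m}{m^2}\leq(kT)^{-C_1},
\end{equation}
where $C_1$ is a sufficiently large absolute constant. In particular, $m\geq(kT)^{C_1}$. We write $\poly$ for a quantity bounded by $(kT)^C$. A quantity is \emph{negligible}, written $\negl$, if it is bounded by $\poly\cdot\nu^c$. These exponents do not depend on $C_1$, so each negligible quantity below may be assumed smaller than $1/2$.

For random scalars, vectors or matrices, $X\approx Y$ means that $\E\|X-Y\|$ is negligible. We use this notation only for variables whose moments of each fixed order are at most $\poly$. By H\"older's inequality, $\approx$ is then preserved by conditional expectations, by sums of $\poly$ terms, and by a bounded number of multiplications.

\subsection{Non-backtracking products of random projections}

Party $i\in[k]$ holds $U_i\sim\sigma$, independently of the others. Let $\Pi_i$ be the orthogonal projection onto the first $p$ columns of $U_i$, and put
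\[
\beta=\frac1{k-1},\qquad\alpha=1-\beta,\qquad S_i=\beta(k\Pi_i-I),\qquad H=\sum_{i=1}^k\Pi_i,\qquad J=k\beta H-2I.
\]
Then $1\leq k\beta\leq2$, $J=\sum_iS_i-\alpha I$, and
\begin{equation}\label{eq:S}
\tr S_i=0,\qquad-\beta I\preceq S_i\preceq I,\qquad S_i^2=\alpha S_i+\beta I.
\end{equation}
We first locate the spectrum of $J$, by the resolvent method of \cite{ht}.

\begin{lemma}[Spectral edge]\label{l:edge}
The event $\cG=\{\|J\|\leq2+T^{-2}\}$ has probability at least $1-e^{-\sqrt m}$.
\end{lemma}

\begin{proof}
Put $\lambda_+=4(k-1)/k$, $\delta=1/(4T^2)$ and $\eta=m^{-1/8}$. As $0\preceq H\preceq kI$, it suffices to show that $\|H\|\leq\lambda_++2\delta$ with this probability.

For $z\in\Omega=\{\operatorname{Im}z\geq\eta,\ |z|\leq10k\}$, let $Y=(z-H)^{-1}$, $g=\tr Y/m$ and $g_1=\tr(\Pi_1Y)/m$. Given $\Pi_1$, the law of $H'=H-\Pi_1$ is invariant under unitary conjugation. Differentiating gives $\E[Y(XH'-H'X)Y\mid\Pi_1]=0$ for every matrix $X$. Taking matrix units for $X$ and contracting indices yields
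\[
\E\big[\tr Y\,\tr(\Pi_1H'Y)-\tr(H'Y)\tr(\Pi_1Y)\big]=0.
\]
Since $H'Y=(z-\Pi_1)Y-I$, this says that $\E[g_1^2-gg_1+g_1-g/k]=0$. The Poincar\'e inequality bounds $\Var g$ and $\Var g_1$ by $Ck/(m^2\eta^4)$, and symmetry gives $\E g_1=(z\E g-1)/k$. Completing the square, we find that $\zeta=2z(z-k)\E g+(k-2)z$ satisfies
\[
|\zeta^2-\zeta_0^2|\leq\frac{Ck^5}{m^2\eta^4},\qquad\text{where }\zeta_0=k\sqrt{z(z-\lambda_+)}\sim kz.
\]
This bound is less than $(k\eta)^2\leq|\zeta_0|^2$, so $\zeta$ is never equidistant from $\zeta_0$ and $-\zeta_0$. At $z=10k\mathrm i$, both $\zeta$ and $\zeta_0$ lie within $4k$ of $kz$. Hence $\zeta$ is closer to $\zeta_0$ throughout the connected set $\Omega$, and
\[
|\E g-g_0|\leq\frac{Ck^4}{m^2\eta^7},\qquad\text{where }g_0=\frac{\zeta_0-(k-2)z}{2z(z-k)}.
\]
The function $g_0$ is the Stieltjes transform of the probability density $k\sqrt{x(\lambda_+-x)}/(2\pi x(k-x))$ on $[0,\lambda_+]$.

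For $x\in[\lambda_++\delta,k]$, let $\phi_x(\lambda)=\eta^{10}\prod_{j=1}^5((x-\lambda)^2+j^2\eta^2)^{-1}$. It is a linear combination, with absolute coefficients, of the functions $\eta\operatorname{Im}(x+\mathrm ij\eta-\lambda)^{-1}$. Therefore $\E\tr\phi_x(H)\leq m(\eta/\delta)^{10}+Ck^4/(m\eta^6)$. Also $\phi_x\geq c$ on $[x-\eta,x+\eta]$. Summing over a grid of $Ck/\eta$ points gives
\[
\Pr(\|H\|\geq\lambda_++\delta)\leq Ck^5\delta^{-10}m^{-1/8}<1/2.
\]
As $\|H\|$ is $2\sqrt k$-Lipschitz in $(U_i)$, Lemma~\ref{l:lsi}(i) and \eqref{eq:nu} complete the proof.
\end{proof}

A word is \emph{reduced} if its consecutive letters differ. Let $N_t$ be the sum of $S_{a_1}\cdots S_{a_t}$ over all reduced words of length $t$ in $[k]$, with $N_0=I$. By \eqref{eq:S}, $JN_1=N_2+k\beta I$ and $JN_t=N_{t+1}+N_{t-1}$ for $t\geq2$. Hence, as formal series,
\begin{equation}\label{eq:gen}
(I-zJ+z^2I)\sum_{t\geq0}z^tN_t=(1+z)(1-\beta z)I.
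\end{equation}
Thus $N_t$ is a combination, with coefficients $1,\alpha,-\beta$, of three Chebyshev polynomials of the second kind in $J/2$. On $\cG$, it follows that $\|N_t\|\leq C(t+1)$ for $t\leq12T$.

We need slightly more general sums. Enlarge the alphabet $[k]$ by further independent copies of $S_1$. A \emph{block} is a sequence of subsets of a $k$-element set of letters, called its \emph{team}, in which all terms except possibly the first and last equal the team. A concatenation $(\Lambda_1,\dots,\Lambda_t)$ of blocks defines the sum
\[
F=\sum_{\substack{a_s\in\Lambda_s,\ a_s\neq a_{s+1}}}S_{a_1}\cdots S_{a_t}.
\]
We call $F$ \emph{admissible} if $1\leq t\leq12T$ and there are at most $12$ blocks. We call it \emph{basic} if $1\leq t\leq3T$ and there are at most $3$ blocks, all with team $[k]$. The terms with $a_s=a$ add up to $F_{<s}S_aF_{>s}$, where the two factors, which depend on $a$, are again admissible (respectively basic) or equal to $I$.

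\begin{lemma}[Norms and traces]\label{l:trace}
Let $F$ be admissible.
\begin{enumerate}
\item If $\cG$ holds for each of its teams, then $\|F\|\leq\poly$. The moments of $\|F\|$ of each fixed order are at most $\poly$.
\item $\E|\tr F|^2\leq\poly$.
\item $\E|\ip{x}{Fy}|^2\leq\poly/m$ for all unit vectors $x,y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N_t^i$ be the part of $N_t$ with first letter $i$, and $N_0^i=0$. Then $N_t^i=S_i(N_{t-1}-N_{t-1}^i)$, so $\|N_t^i\|\leq\sum_{s<t}\|N_s\|$. Taking adjoints and repeating the argument bounds the sums with both end letters prescribed. Fixing the end letters of each block writes $F$ as a sum of $\poly$ products of at most $12$ such sums. The moment bound follows from Lemma~\ref{l:edge} and $\|F\|\leq k^{12T}$.

(ii) The derivative of $F$ along $U_a\mapsto e^{X}U_a$ is $\sum_sF_{<s}(XS_a-S_aX)F_{>s}$. By (i) and the Poincar\'e inequality,
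\begin{equation}\label{eq:var}
\Var\tr F\leq\poly,\qquad\Var\ip{x}{Fy}\leq\poly/m.
\end{equation}
It remains to bound the mean when the first letter $a$ and the last letter $b$ are prescribed. We show by induction on the length $t$ that $|\E\tr F|\leq1$ if $a\neq b$, and that $|\E\tr F|\leq2^l\cdot3kt$ if $a=b$ and there are $l$ blocks. The mean is zero for $t\leq2$.

Let $a\neq b$. The derivative above has mean zero. Taking matrix units for $X$, contracting, and using $\tr S_a=0$, we obtain
\[
m\,\E\tr F=\sum_{1<s<t,\ a\in\Lambda_s}\E\big[\tr(F_{<s}S_a)\tr F_{>s}-\tr F_{<s}\tr(S_aF_{>s})\big].
\]
All sums on the right are admissible and shorter than $F$. By the induction hypothesis and \eqref{eq:var}, the right side is at most $\poly\leq m$ in modulus.

Let $a=b$, and write $F=S_aF'S_a$. Then $\tr F=\alpha\tr(S_aF')+\beta\tr F'$. Split both terms according to their end letters. The parts with distinct end letters contribute at most $k+\beta k^2\leq3k$ to the mean. If positions $1$ and $2$ lie in one block, then $F'$ has at most $k-1=1/\beta$ parts with equal end letters. Otherwise it has at most $k\leq2/\beta$ such parts, and it has fewer blocks than $F$. In both cases $|\E\tr F|\leq3k+2^l\cdot3k(t-2)$, as required.

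(iii) By invariance, $\E F=(\E\tr F/m)I$. Now use (ii) and \eqref{eq:var}.
\end{proof}

The next estimate allows the test vectors to depend on the matrices. Its second case uses the multiplicity argument familiar from quasirandom groups \cite{gowers}.

\begin{lemma}[Privately chosen test vectors]\label{l:private}
Let $(Z_i,U_i)$, $i\in[k]$, be independent pairs with $U_i\sim\sigma$ and $Z_i$ arbitrary. Let $F$ be basic, with first letter never $b$ and last letter never $a$. Let the vector $\xi$ be a function of pair $a$ and the matrix $D$ a function of pair $b$, with $\|\xi\|,\|D\|\leq2$. Then
\[
\E\|DF\xi\|^2\leq\poly\cdot(\E\|D\|_F^2/m)^{1/2}.
\]
\end{lemma}

\begin{proof}
Suppose that $a=b$, and condition on this pair. By invariance, the conditioning does not change the laws of norms and traces of admissible sums, and the conditional mean of $F$ is $c_1I+c_2S_a$. Here $c_1=\E\tr F/m$ and $c_2=\E\tr(S_aF)/(\beta m)$ are at most $\poly/m$ in modulus. The Poincar\'e inequality in the other matrices then gives Lemma~\ref{l:trace}(iii) conditionally. Summing over the rows of $D$ gives the bound $\poly\cdot\E\|D\|_F^2/m$, which suffices because $\|D\|_F^2\leq4m$.

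Suppose that $a\neq b$. On square-integrable matrix-valued functions of a random projection, define the Hilbert--Schmidt operator
\[
(\mathcal TX)(\Pi_b)=\E[FX(\Pi_a)F^*\mid\Pi_b].
\]
We must bound $\ip{Y}{\mathcal TX}$, where $X=\E[\xi\xi^*\mid\Pi_a]$ and $Y=\E[D^*D\mid\Pi_b]$. Their $L^2$ Frobenius norms are at most $4$ and $2(\E\|D\|_F^2)^{1/2}$. The map $X\mapsto WXW^*$ has trace $|\tr W|^2$, so
\[
\tr(\mathcal T^*\mathcal T)^2=\E|\tr W|^2,\qquad W=F_{a',b}^*F_{a,b}F_{a,b'}^*F_{a',b'}.
\]
Here $a',b'$ index independent copies of $S_a,S_b$, and each of the four factors has its own independent copies of the other matrices. By the hypothesis on the end letters, no two equal letters meet at a junction. Hence $W$ is admissible and $\tr(\mathcal T^*\mathcal T)^2\leq\poly$.

The operator $\mathcal T$ commutes with the action $(V\cdot X)(\Pi)=VX(V^*\Pi V)V^*$ of $\mathrm U(m)$, which is trivial on the centre. Every nontrivial irreducible representation with this property has all roots among its weights, and so has dimension at least $m^2/2$. On the orthogonal complement of the invariant functions, each nonzero singular value of $\mathcal T$ therefore has multiplicity at least $m^2/2$, and is at most $\poly/\sqrt m$.

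The invariant functions are spanned by $\Pi$ and $I-\Pi$. Since $X\succeq0$ and $\tr X\leq4$, the component of $X$ in this span has norm at most $4/\sqrt p$. As $\|\mathcal T\|\leq\poly$, we conclude that $\|\mathcal TX\|\leq\poly/\sqrt m$.
\end{proof}

\subsection{Protocols and their regularisation}

A \emph{box partition} is a finite partition of $\mathrm U(m)^k$ whose atoms are products $X_1\times\dots\times X_k$. Given an atom, the inputs remain independent. A refinement is \emph{simultaneous} if it splits each atom by a product of partitions of its sides.

\begin{definition}[Abstract protocol]\label{d:protocol}
Let $c_0=10^{-8}$. A \emph{protocol with $N$ stages}, $1\leq N\leq T$, is a refining sequence $\cR_0,\dots,\cR_{2N}$ of box partitions, with $\cR_0$ trivial and $\Ent(\cR_{2N})\leq B$, such that for each $s\in[N]$:
\begin{enumerate}
\item $\cR_{2s-1}$ splits each atom of $\cR_{2s-2}$ into at most $\exp(c_0km)$ boxes;
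\item $\cR_{2s}$ is a simultaneous refinement of $\cR_{2s-1}$.
\end{enumerate}
\end{definition}

Step (i) will represent reductions and step (ii) long messages. For $X\subseteq\mathrm U(m)$, let $S(X)=\E[S_1\mid U_1\in X]$, and let $\omega(X)$ be the maximum of $\Var(\ip{y}{S_1x}\mid U_1\in X)$ over unit vectors $x,y$. Since $S_1$ is $4$-Lipschitz in $U_1$ and has mean zero, the coupling in Lemma~\ref{l:lsi}(ii) gives
\begin{equation}\label{eq:transport}
\|S(X)\|_F^2\leq\E\|S_1-S_1^0\|_F^2\leq\frac{200}m\log\frac1{\sigma(X)}.
\end{equation}
Call a box partition $\cP$, with random atom $\prod_iX_i$, \emph{diffuse} if
\[
\Ent(\cP)\leq2B+kmT\qquad\text{and}\qquad\sum_i\E\,\omega(X_i)\leq\frac{Ck\log m}m.
\]
We make a protocol diffuse by revealing extra information. The construction is in the spirit of density restoration \cite{gpw} and of decorrelation by conditioning \cite{rt}.

\begin{lemma}[Regularisation]\label{l:regular}
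For every protocol there is a refining sequence $\cP_0,\dots,\cP_{2N}$ of diffuse box partitions such that $\cP_0$ is trivial and $\cP_s$ refines $\cR_s$. Each step from $\cP=\cP_s$ to $\cQ=\cP_{s+1}$ either is simultaneous or satisfies
\begin{equation}\label{eq:small}
\Pr\Big(\sum_i\|\Gamma_i\|>\frac k{128}\Big)\leq\frac{Ck}m,\qquad\text{where }\Gamma_i=\E_\cQ S_i-\E_\cP S_i.
\end{equation}
\end{lemma}

\begin{proof}
For a finite partition of $X$ into parts $X^j$ of relative measures $\pi_j$, define its \emph{gain} as $\sum_j\pi_j\|S(X^j)-S(X)\|_F^2$. Its \emph{value} is the gain minus $(400/m)\sum_j\pi_j\log(1/\pi_j)$. Let $\slack(X)\in[0,m]$ be the supremum of the values. Values add under successive refinement. Hence a partition of value at least $\max\{0,\slack(X)-1/m\}$ satisfies $\sum_j\pi_j\slack(X^j)\leq1/m$. We call this operation \emph{stabilising} $X$.

To \emph{pin} $X$, take $x,y$ attaining $\omega(X)$, and split $X$ according to the square of a grid of mesh $m^{-1/2}$ that contains $\ip{y}{S_1x}$. There are at most $9m$ parts, and the gain is at least $\omega(X)-1/m$. In particular,
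\begin{equation}\label{eq:pin}
\omega(X)\leq\slack(X)+C\log m/m.
\end{equation}

Call $\cP$ \emph{stable} if $\E\slack(X_i)\leq1/m$ for each $i$, and let $\cE(\cP)=\sum_i\E\|\E_\cP S_i\|_F^2$. The trivial partition is stable by \eqref{eq:transport}. We claim that if $\cP$ is stable and $\cQ$ splits each atom into at most $\exp(2c_0km)$ boxes, then \eqref{eq:small} holds and $\cE(\cQ)-\cE(\cP)\leq2k$.

Let $\prod_iX_i'\subseteq\prod_iX_i$ be the two random atoms, and put $\iota_i=\log(\sigma(X_i)/\sigma(X_i'))$. Counting boxes shows that $\E\sum_i\iota_i\leq2c_0km$ and that $\sum_i\iota_i\leq3c_0km$ outside an event of probability $e^{-c_0km}$. When the atom of $\cP$ and all inputs except $U_i$ are fixed, the possible sets $X_i'$ partition $X_i$. Therefore $\E\|\Gamma_i\|_F^2\leq(400/m)\E\iota_i+1/m$, which gives the bound on $\cE$.

In this partition of $X_i$, call a part bad if $\|\Gamma_i\|_F^2>400\iota_i/m+2^{-15}$, and merge all other parts into one. If the bad parts have relative measure $\pi$, the resulting value is at least $2^{-15}\pi-400/m$. By stability, bad parts have overall probability at most $C/m$. With probability $1-Ck/m$, we thus have $\sum_i\|\Gamma_i\|_F^2\leq(1200c_0+2^{-15})k\leq2^{-14}k$. The Cauchy--Schwarz inequality gives \eqref{eq:small}, proving the claim.

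Now let $\cP_{2s-2}$ be stable. Intersect it with $\cR_{2s-1}$, and then pin all sides of all atoms, $M=\lfloor c_0m/\log(9m)\rfloor$ times in succession. The claim applies to each resulting partition. One of the $M$ pinning steps therefore raises $\cE$ by at most $2k/M$. Let $\cP_{2s-1}$ be the partition just before that step. It satisfies $\sum_i\E\,\omega(X_i)\leq2k/M+k/m$ and \eqref{eq:small}. Next, intersect with $\cR_{2s}$ and stabilise every side. This is a simultaneous refinement. The result $\cP_{2s}$ is stable, and \eqref{eq:pin} bounds its $\omega$.

Finally, consider $\Theta=(400/m)\Ent-\cE$. By \eqref{eq:transport}, $\Theta\geq(200/m)\Ent$. Stabilising does not increase $\Theta$. The intersections add at most $B$ to the entropy in total, and pinning adds at most $c_0kmN$. Since $\cE$ increases under refinement, $\Ent(\cP_{2N})\leq2B+2c_0kmN$.
\end{proof}

Call a random matrix $D$ \emph{thin} if $\|D\|\leq2$ and $\E\|D\|_F^2\leq\poly\cdot(B+m)/m$. Unit row vectors are thin. By \eqref{eq:transport}, so are $\E_\cP S_i$ and $\Gamma_i$ for diffuse partitions. Part (i) of the next lemma is an approximate form of conditional freeness \cite{bls}.

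\begin{lemma}[Factorisation]\label{l:factor}
Let $\cP$ be diffuse and $D$ thin.
\begin{enumerate}
\item If a basic sum is a product of two or three basic sums, with no equal letters meeting at a junction, then its $\cP$-conditional mean is $\approx$ the product of their $\cP$-conditional means.
\item If $F$ is basic with first letter never $i$, and $D$ is determined by $\cP$ and $U_i$, then $D(F-\E_\cP F)e_1\approx0$.
\item If $D$ and a unit vector $x$ are $\cP$-measurable, then $D(S_i-\E_\cP S_i)x\approx0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an atom good if $\cG$ fails on it with conditional probability at most $e^{-\sqrt m/2}$, and if for all $i$
\[
\log(1/\sigma(X_i))\leq\nu^{-1/4}(B+m),\qquad\omega(X_i)\leq\nu^{-1/4}\log m/m.
\]
By Markov's inequality the other atoms have negligible total probability, and by H\"older's inequality they may be discarded. Fix a good atom, and let $\E$ denote expectation on it. Then $\E\|F\|^2\leq\poly$ for basic $F$. Couple each $U_i$ with a Haar matrix $U_i^0$ as in \eqref{eq:transport}, independently over $i$. Write $F^0$ for $F$ evaluated at $(S_i^0)$, and $\widehat F$ for $F$ evaluated at $(\E S_i)$.

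Let $\xi=(S_a-\E S_a)x$ for a fixed unit vector $x$. Let $D$ depend on $(U_b,U_b^0)$, with $\|D\|\leq2$ and $\rho=\E\|D\|_F^2$. If $F$ is as in Lemma~\ref{l:private}, or if $F=I$ and $a\neq b$, then
\begin{equation}\label{eq:local}
\E\|DF^0\xi\|^2\leq\poly\cdot(\rho/m)^{1/2}+\nu^{-1/4}\rho\log m/m.
\end{equation}
Indeed, for $F=I$ the left side is at most $\omega(X_a)\rho$ by independence. The right side of \eqref{eq:local} is negligible for a unit row vector $D$, and for $D=S_b-S_b^0$ by \eqref{eq:transport}. For any thin $D$, its average over the atoms is negligible. This proves (iii).

Telescoping twice gives
\begin{align*}
F&=\widehat F+\sum_{s,a}F_{<s}(S_a-\E S_a)\widehat F_{>s},\\
F_{<s}&=F_{<s}^0+\sum_{r<s,\ b}F_{<r}(S_b-S_b^0)F_{(r,s)}^0.
\end{align*}
Here $a$ and $b$ are the letters at positions $s$ and $r$, and $F_{(r,s)}$ is the sum over the positions strictly between them. If $r=s-1$, it is $I$ and only $b\neq a$ occurs. Let $M$ be the maximum of $1$ and of $\|\widehat F\|$ over all basic sums. By \eqref{eq:local} and the Cauchy--Schwarz inequality, every unit vector $x$ satisfies
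\begin{equation}\label{eq:expand}
\E\Big\|(F-\widehat F)x-\sum_{s,a}F_{<s}^0(S_a-\E S_a)\widehat F_{>s}x\Big\|\leq M\cdot\negl.
\end{equation}
Each term of this sum has mean of norm at most $M\cdot\negl$. For $s=1$ the mean is zero. For $s>1$, split the term according to its first letter, choose a different letter $b$, and apply \eqref{eq:local} to a fixed unit row vector. Hence $\|\E F-\widehat F\|\leq M\cdot\negl$. It follows that $M\leq\poly+M/2$, so $M\leq\poly$ and $\|\E F-\widehat F\|$ is negligible.

This proves (i), because evaluation at $(\E S_i)$ is multiplicative. For (ii), multiply the vector in \eqref{eq:expand} by $D$, apply \eqref{eq:local} with $b=i$ to each term, and average over the atoms.
\end{proof}

\subsection{Propagation of information}

For $t\geq1$, define
\[
v_t=N_te_1,\qquad o_t^i=N_t^ie_1,\qquad u_t^i=v_t-o_t^i,\qquad\text{so that }o_{t+1}^i=S_iu_t^i.
\]
The amount of the $t$th term that is known under $\cP$ is measured by
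\[
a_t(\cP)=\sum_i\E\|\E_\cP o_t^i\|^2.
\]
Note that $a_1(\cP)\leq k\beta\leq2$. The key estimate says that new knowledge arises only near the indices at which $a_t$ drops.

\begin{lemma}[One step]\label{l:step}
Let $\cP,\cQ$ be consecutive partitions in Lemma~\ref{l:regular}. Put $a_t=a_t(\cP)$ and $b_t=a_t(\cQ)-a_t(\cP)\geq0$. Then
\[
b_{t+1}\leq2(a_t-a_{t+1})+\tfrac14b_t+\negl\qquad(1\leq t<T).
\]
\end{lemma}

\begin{proof}
Use a bar for $\E_\cP$ and a tilde for $\E_\cQ$, so that $b_t=\sum_i\E\|\tilde o_t^i-\bar o_t^i\|^2$. Lemmas~\ref{l:factor}(i) and~\ref{l:trace}(iii) give
\begin{equation}\label{eq:facts}
\bar o_{t+1}^i\approx\bar S_i\bar u_t^i,\qquad\ip{\bar u_t^i}{\bar S_i\bar u_t^i}\approx0,\qquad\ip{\bar o_t^i}{\bar o_t^j}\approx0\quad(i\neq j),
\end{equation}
and likewise with tildes. Consequently,
\[
\E\|\bar v_t\|^2\approx a_t,\qquad\beta\sum_i\E\|\bar u_t^i\|^2\approx a_t,\qquad\E\|\tilde v_t-\bar v_t\|^2\approx b_t.
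\]
Put $\delta_i=\tilde u_t^i-\bar u_t^i$ and $y_i=\Gamma_i\delta_i$. Applying $\E_\cQ$ to Lemma~\ref{l:factor}(ii) shows that $\bar S_i\delta_i\approx0$. Therefore
\begin{equation}\label{eq:increment}
\tilde S_i\delta_i\approx y_i,\qquad\tilde o_{t+1}^i-\bar o_{t+1}^i\approx\Gamma_i\bar u_t^i+y_i.
\end{equation}
By Jensen's inequality, \eqref{eq:S} and \eqref{eq:facts},
\begin{align*}
\sum_i\E\|\Gamma_i\bar u_t^i\|^2&\leq\sum_i\E\|(S_i-\bar S_i)\bar u_t^i\|^2\\
&=\sum_i\E\big[\beta\|\bar u_t^i\|^2+\alpha\ip{\bar u_t^i}{\bar S_i\bar u_t^i}-\|\bar S_i\bar u_t^i\|^2\big]\approx a_t-a_{t+1}.
\end{align*}
It thus suffices to prove that $\sum_i\E\|y_i\|^2\leq b_t/8+\negl$.

If the step is simultaneous, then $\Gamma_i$ is determined by $\cP$ and $U_i$. Lemma~\ref{l:factor}(ii) gives $y_i=\E_\cQ[\Gamma_i(u_t^i-\bar u_t^i)]\approx0$.

Suppose instead that \eqref{eq:small} holds. Fix $i$ and drop the indices, writing $u=u_t^i$ and $o=o_{t+1}^i$. For thin $\cP$-measurable $D$, Lemma~\ref{l:factor}(ii), used with a party other than $i$, gives $D(\tilde o-\bar o)\approx0$. Lemma~\ref{l:factor}(iii) gives $D\Gamma\bar u\approx0$. Taking $D=\bar S$ and using \eqref{eq:increment}, we get $\bar Sy\approx0$. Taking $D$ to be the unit row vector in the direction of $\bar u^*$ and using \eqref{eq:facts}, we get $\ip{\bar u}{\tilde S\tilde u}\approx0$ and $\ip{\bar u}{\tilde S\bar u}\approx0$. As $\ip{\tilde u}{\tilde S\tilde u}\approx0$ too, it follows that $\ip\delta y\approx\ip\delta{\tilde S\delta}\approx0$.

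Now let $\tau=\beta+\|\Gamma\|\geq1/k$. Since $\tilde S+\beta I\succeq0$,
\begin{align*}
0\leq\ip{\tau\delta-y}{(\tilde S+\beta I)(\tau\delta-y)}&\approx\tau^2\beta\|\delta\|^2-2\tau\|y\|^2+\ip y{\Gamma y}+\beta\|y\|^2\\
&\leq\tau^2\beta\|\delta\|^2-\tau\|y\|^2.
\end{align*}
Use this when $\|\Gamma\|\geq\beta$, and use $\|y\|\leq\|\Gamma\|\|\delta\|$ otherwise. In both cases,
\[
\|y_i\|^2\leq2\beta\|\Gamma_i\|\|\delta_i\|^2
\]
up to an error that is $\approx0$. Each $\|\delta_i\|^2$ is at most $Z=2\|\tilde v_t-\bar v_t\|^2+2\sum_j\|\tilde o_t^j-\bar o_t^j\|^2$, and $\E Z\approx4b_t$. By \eqref{eq:small} and $k\beta\leq2$, we obtain $\sum_i\E\|y_i\|^2\leq\E Z/32+\negl$, as required.
\end{proof}

\begin{theorem}[Finite speed of propagation]\label{th:speed}
There is an absolute constant $C_2\geq1$ such that, for every protocol with $N$ stages and every $\cR_{2N}$-measurable $\hat x$ with $\|\hat x\|\leq1$,
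\[
\E|\ip{\hat x}{v_t}|\leq C\sqrt t\,e^{-t/4}+\negl\qquad(C_2N\leq t\leq T).
\]
\end{theorem}

\begin{proof}
Let $\epsilon\in(0,1)$ be a negligible bound for the error in Lemma~\ref{l:step} and for all $a_s(\cP_0)$, $s\leq T$. The latter are negligible by Lemma~\ref{l:trace}(iii). For $\lambda\in(0,1]$, put $\Phi(\cP)=\sum_{s=1}^te^{\lambda s}a_s(\cP)$. Summation by parts gives
\[
\sum_{s=1}^{t-1}e^{\lambda s}(a_s-a_{s+1})\leq2e+\lambda\Phi(\cP).
\]
Multiply the inequality of Lemma~\ref{l:step} at index $s$ by $e^{\lambda(s+1)}$ and sum over $s<t$. Since $b_1\leq2$ and $e^\lambda/4<0.7$, this gives
\[
\Phi(\cQ)\leq(1+C\lambda)\Phi(\cP)+C(1+te^{\lambda t}\epsilon).
\]
Iterating $2N$ times, and taking $C_2$ large, we obtain
\[
a_t(\cP_{2N})\leq CNe^{C\lambda N}(e^{-\lambda t}+t\epsilon)\leq Ct\big(e^{-\lambda t/2}+te^{\lambda t/2}\epsilon\big).
\]
The choice $e^{\lambda t}=\min\{e^t,1/\epsilon\}$ yields $a_t(\cP_{2N})\leq Cte^{-t/2}+\negl$. Finally, with $\bar v_t=\E_{\cP_{2N}}v_t$, we have $\ip{\hat x}{v_t-\bar v_t}\approx0$ by Lemma~\ref{l:factor}(ii) applied to each $o_t^i$, and $\E\|\bar v_t\|^2\approx a_t(\cP_{2N})$.
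\end{proof}

We now apply this to a quadratic problem. For an integer $\ell\geq2$, put
\[
q=1-\frac1\ell,\qquad\mu=\frac{(1-q)^2}q\in[\ell^{-2},2\ell^{-2}],\qquad x_0=\frac{(1+\beta q)\sqrt\ell}3\,e_1.
\]
Then $x^*=\mu(J+2I+\mu I)^{-1}x_0$ is the minimiser of
\begin{equation}\label{eq:quad}
k\beta\sum_{i=1}^k\|\Pi_ix\|^2+\mu\|x-x_0\|^2.
\end{equation}

\begin{corollary}[Hardness of the quadratic problem]\label{c:quad}
There are absolute constants $\ell_0,C_3$ with the following property. Let $\ell\geq\ell_0$ and $j\geq1$ be integers, and suppose that $T=j\ell^2$ and $\nu\leq(4^jkT)^{-C_3}$. For a protocol with $N\leq j\ell/C_2$ stages and $\hat x$ as in Theorem~\ref{th:speed}, with probability at least $9/10$,
\[
\|x^*\|\leq1,\qquad\max_i\|\Pi_ix^*\|^2\leq\mu/k,\qquad\|\hat x-x^*\|\geq4^{-j}/30.
\]
\end{corollary}

\begin{proof}
Put $v_0=u_0^i=e_1$. For $1\leq s\leq t\leq T$, Lemma~\ref{l:trace}(iii) and \eqref{eq:S} give
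\[
\ip{v_s}{v_t}\approx\sum_i\ip{o_s^i}{o_t^i}\approx\beta\sum_i\ip{u_{s-1}^i}{u_{t-1}^i}.
\]
For $s\geq2$, the last expression is $\approx\ip{v_{s-1}}{v_{t-1}}$. Adding the errors, we find that $\|v_t\|^2\approx k\beta$ for $t\geq1$, and that $\ip{v_s}{v_t}\approx0$ for $0\leq s<t$.

Let $x_T=(3\sqrt\ell)^{-1}\sum_{t=0}^T(-q)^tv_t$. Truncating the series in \eqref{eq:gen} at $T$ adds $z^{T+2}N_T-z^{T+1}N_{T+1}$ to the right side. At $z=-q$, the first factor is $q(J+2I+\mu I)\succeq\ell^{-2}I$. Hence, on $\cG$,
\begin{equation}\label{eq:tail}
\|x^*-x_T\|\leq Cj\ell^4e^{-j\ell}.
\end{equation}
Define $g=\ell^{-1/2}\sum_{t=j\ell+1}^{(j+1)\ell}(-1)^tv_t$. Since $q^\ell\geq1/4$, the following hold up to errors that are $\approx0$:
\[
\|x_T\|^2\leq\tfrac29,\qquad|\ip{x_0}{x_T}|\leq\tfrac29,\qquad\|g\|^2\leq2,\qquad|\ip g{x_T}|\geq\tfrac1{12}4^{-j}.
\]
Theorem~\ref{th:speed} gives $\E|\ip g{\hat x}|\leq Cj\ell e^{-j\ell/4}+\negl$. For large $\ell_0$ and $C_3$, Markov's inequality and \eqref{eq:tail} now show that, with probability at least $19/20$, we have $\|x^*\|\leq1$, $\|g\|\leq2$ and $|\ip g{x^*-\hat x}|\geq4^{-j}/15$.

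It remains to bound $\|\Pi_ix^*\|$. Optimality gives $\sum_i\|\Pi_ix^*\|^2\leq\mu\ip{x_0}{x^*}$. The estimates above, with $\|x^*\|\leq\|x_0\|$ outside $\cG$, give $\E\ip{x_0}{x^*}\leq1/4$. By symmetry, $\E\|\Pi_ix^*\|^2\leq\mu/(4k)$. The function $\|\Pi_ix^*\|^2$ is $\poly$-Lipschitz in the inputs, so its variance is at most $\poly/m$. Chebyshev's inequality and a union bound finish the proof.
\end{proof}

\section{Optimal budgets in distributed settings}\label{s:network}

Assumption~\ref{a:regime} is in force throughout this section.

\subsection{Construction of the algorithm}

Consider first $h=\sum_ih_i$ with $\sum_iL_i\leq1$ and $\|\nabla h\|\leq2$ on $\ball$, as in tasks (SC) and (S). Choose probabilities $p_i\geq L_i$. Fix $k\in[n]$, and cover the graph by $k$ disjoint rooted trees of depth at most $r_k$. Algorithm~\ref{alg} describes one epoch of an accelerated variance-reduced method. The update and its analysis follow \cite{katyusha,mig}. All agents hold the same vectors $\tilde x$ and $z$, initially zero.

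\begin{algorithm}[!htb]
\caption{One epoch with $k$ clusters and parameter $\theta\in(0,1/2]$.\label{alg}}
\textbf{Step 1} (\texttt{Full gradient}). Add the vectors $\nabla h_i(\tilde x)$ along each tree. Each root announces its total, so that all agents learn $\nabla h(\tilde x)$\;
\textbf{Step 2} (\texttt{Sampled gradients}).\\
\For{$l=1,\dots,k$}{
Set $y=(1-\theta)\tilde x+\theta z$, and draw $i$ with probability $p_i$ from the common seed\;
Agent $i$ announces $(\nabla h_i(y)-\nabla h_i(\tilde x))/p_i$. Let $g$ be this vector plus $\nabla h(\tilde x)$\;
Set $z\leftarrow\proj_\ball(z-g/(3\theta))$ and $x_l=(1-\theta)\tilde x+\theta z$\;
}
\textbf{Step 3} (\texttt{Averaging}). Set $\tilde x\leftarrow(x_1+\dots+x_k)/k$\;
\end{algorithm}

\begin{lemma}[Achievable budgets]\label{l:upper}
Each task can be solved with budget $(C\Delta K,0)$, with budget $(0,CdK)$ using sums, and, for each $k\in[n]$, with budget $(CKr_k/\sqrt k,\,CdK\sqrt k)$ using minima.
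\end{lemma}

\begin{proof}
Each transmitted coordinate is rounded to a multiple of $2^{3-w}$ and stored modulo $8$, in $w$ bits. Both $\nabla h(\tilde x)$ and the vector announced in Step~2 have norm at most $2$, so they can be decoded. The resulting error in $g$ is at most $\zeta=(n+1)\sqrt d\,2^{3-w}\leq d^{-10}$.

Let $x^\circ$ minimise $h$ over $\ball$. Consider one inner iteration, from $z$ to $z^+$, and let $g$ denote the vector before rounding. Put $V=h(\tilde x)-h(y)-\ip{\nabla h(y)}{\tilde x-y}$. Conditionally on the past, $\E g=\nabla h(y)$, and convexity and smoothness of the $h_i$ give $\E\|g-\nabla h(y)\|^2\leq2V$. The descent lemma and the projection inequality yield
\begin{align*}
h(x_l)\leq{}&h(y)+\theta\ip g{x^\circ-z}+\theta\ip{\nabla h(y)-g}{z^+-z}-\theta^2\|z^+-z\|^2\\
&+\tfrac32\theta^2\big(\|z-x^\circ\|^2-\|z^+-x^\circ\|^2\big)+\zeta.
\end{align*}
The first two terms have mean at most $\theta h(x^\circ)+(1-\theta)(h(\tilde x)-V)$. The next two have mean at most $V/2\leq(1-\theta)V$. Let $E_s=\E h(\tilde x)-h(x^\circ)$ and $D_s=\E\|z-x^\circ\|^2$ after epoch $s$. Averaging over $l$ gives
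\begin{equation}\label{eq:epoch}
E_s\leq(1-\theta)E_{s-1}+\frac{3\theta^2}{2k}(D_{s-1}-D_s)+\zeta.
\end{equation}

Begin with $\lceil\log_2k\rceil$ epochs with $\theta=1/2$. The initial error is at most $2$ and $D_s\leq4$, so the error becomes at most $5/k+2\zeta$. A \emph{sweep} resets $z$ to $\tilde x$ and runs $M=\lceil CK_0/\sqrt k\rceil$ epochs with $\theta_s=2/(s+3)$. Dividing \eqref{eq:epoch} by $\theta_s^2$ and summing over a sweep gives
\[
E_M\leq\frac{8E_0+6D_0/k}{M^2}+M\zeta.
\]
For large $C$, the first sweep thus ends with error at most $1/(100K_0^2)$. By Markov's inequality, this solves (S). In (SC) we have $D_0\leq2\kappa E_0$ and $k\leq\kappa$, so each further sweep halves the error, up to $M\zeta$. After $C\log(1/\varepsilon)$ sweeps the error is at most $\varepsilon^2/(50\kappa)$, which solves (SC).

For (C), replace each nonconstant $f_i$ by its Moreau envelope with parameter $\varepsilon/G_i$, following a suggestion in \cite{as}. This lowers $\Psi$ by at most $\varepsilon/2$, and the smoothness constants now add up to at most $2/\varepsilon$. The gradient of the new objective has norm at most $4$ on $\ball$. Multiply it by $\varepsilon/2$ and proceed as for (S), with $K_0=1/\varepsilon$. The expected error before scaling is at most $\varepsilon/50$, which suffices.

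In all cases there are at most $CK/\sqrt k$ epochs, because $K_0/\sqrt k\geq\log(2n)$. An agent announces a word through one minimum, to which the others contribute $2^w-1$. An epoch therefore costs $r_k$ rounds and $2kd$ minima. With $k=1$, it can instead be carried out with $2d$ sums and no rounds, or with $C\Delta$ rounds along a tree and no reductions. Each agent sends at most $CKdw\leq d^{2-\gamma}$ bits to its neighbours.
\end{proof}

\subsection{From networks to abstract protocols}

The reduction uses the finite speed of neighbour communication, as in the simulation arguments of \cite{dassarma}. The difference between sums and minima enters at one point: a minimum, together with the first party attaining it, describes a box. The value of a sum does not.

\begin{lemma}[Distant agents]\label{l:lower}
Suppose that $k\geq2$ agents are at pairwise distance at least $s\geq1$. Consider an algorithm that solves one of the three tasks with budget $(R,Q)$. If it uses only minima, or if $k=2$, then
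\[
\frac Rs+\frac{wQ}{kd}\geq\frac{cK}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Call these $k$ agents active, and give all others zero functions and zero constants. Let $m=k\lfloor d/(2k)\rfloor\geq d/4$. Identify $\C^m$ with a subspace of $\R^d$, and extend $\Pi_i$ by zero. Active agent $i$ has $L_i=G_i=1/k$, and its functions will depend only on $U_i$.

\emph{Instances.} For (SC) and (S), set
\[
h_i(x)=\frac1{5k}\Big(k\beta\|\Pi_ix\|^2+\frac\mu k\|x-x_0\|^2\Big).
\]
Its gradient is $(1/k)$-Lipschitz, and $\Psi$ is a multiple of \eqref{eq:quad} with strong convexity modulus at least $2/(5k\ell^2)$. For (SC), take $\ell=\lfloor\sqrt{\kappa/(3k)}\rfloor$ and the largest $j$ with $4^{-j}/40>\varepsilon$. For (S), take $j=1$ and $\ell=\lfloor(400\sqrt{k\varepsilon})^{-1}\rfloor$.

For (C), take $j=1$, $\ell=\lfloor(4\cdot10^5\varepsilon\sqrt k)^{-1}\rfloor$ and $A=10^5\varepsilon/\mu$. Set
\[
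h_i(x)=\frac{A\mu}k\|x-x_0\|^2,\qquad f_i(x)=\min_y\Big\{Ak\beta\|\Pi_iy\|^2+\frac1k\|x-y\|\Big\}.
\]
Both $f_i$ and $\nabla h_i$ are $(1/k)$-Lipschitz. If $\|\Pi_ix^*\|^2\leq\mu/k$, then the gradient of $Ak\beta\|\Pi_i\cdot\|^2$ at $x^*$ has norm at most $4A\sqrt{\mu/k}\leq1/k$, so it is a subgradient of $f_i$ there. When this holds for all $i$, the point $x^*$ minimises $\Psi$, and $\Psi(x)-\Psi(x^*)\geq A\mu\|x-x^*\|^2$.

In all three cases, $\ell\geq\ell_0$ and $j\ell\geq cK/\sqrt k$. Under the first two conclusions of Corollary~\ref{c:quad}, the instance belongs to the task, and any point at distance at least $4^{-j}/40$ from $x^*$ misses the goal.

\emph{Simulation.} Fix the seed. Divide the execution into periods, each ending immediately after its $\lceil s/2\rceil$th round or when the algorithm stops. At the end of a period, publish all messages that the active agents sent during it. At the start of a period, the state of every inactive agent is therefore public.

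After $t$ rounds of a period, the state of an agent is determined by public information and by the inputs of the active agents within distance $t$. Whenever a message or a contribution is formed, $t<s/2$, so there is at most one such active agent. It follows that the publication at the end of a period is a simultaneous refinement.

Assign each agent to a nearest active agent. In a reduction, party $i$ can compute the reduced value over its assigned agents from $U_i$ and public information. For a minimum, publish the result and the first party attaining it. This says that the earlier parties have larger values, that this party has the given value, and that the later ones have values at least as large. Each atom is thus split into at most $k2^w\leq2^{2w}$ boxes. If $k=2$, publish both values, which gives the same bound for sums.

Start a new stage whenever a period ends or $\lfloor c_0km/(2w)\rfloor$ reductions have occurred in the current stage. In one last stage, publish the output, projected onto the unit ball of $\C^m$ and rounded within that ball to accuracy $1/m$. It depends on public information and at most one input, and takes $Cd\log d$ bits. After padding with trivial steps, we obtain partitions as in Definition~\ref{d:protocol}, with
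\[
N\leq\frac{2R}s+\frac{CwQ}{kd}+2,\qquad B=kd^{2-\gamma}+2wQ+Cd\log d.
\]

\emph{Conclusion.} Suppose that the asserted inequality fails for a sufficiently small $c$. Then $N\leq j\ell/C_2$, and $\nu\leq CkKd^{-\gamma}\log^2d$. Since $k,T\leq K^2$ and $4^j\leq1/\varepsilon$, Assumption~\ref{a:regime} gives $\nu\leq(4^jkT)^{-C_3}$. Corollary~\ref{c:quad} applies. Projection does not increase the distance to $x^*\in\ball$, and $1/m\leq4^{-j}/120$. Hence, with probability at least $9/10$, the instance belongs to the task and the output misses the goal. This holds for every seed, which contradicts the failure probability of at most $1/3$ on each instance.
\end{proof}

\subsection{The trade-offs for sums and minima}

\begin{theorem}[Optimal budgets]\label{th:main}
There are absolute constants $c,C>0$ such that the following hold for every connected graph on $n\geq2$ agents and each of the tasks {\rm(SC)}, {\rm(S)} and {\rm(C)}, in the model of Definition~\ref{d:model} and under Assumption~\ref{a:regime}.
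\begin{enumerate}
\item With sums, the task can be solved with budget $(C\Delta K,0)$ and with budget $(0,CdK)$. Every algorithm that solves it, even using both sums and minima, satisfies
\[
\frac R\Delta+\frac{wQ}d\geq cK.
\]
\item With minima, the task can be solved with budget $(C\Delta K,0)$ and with budget $(CKr_k/\sqrt k,\,CdK\sqrt k)$ for each $k\in[n]$. Every algorithm that solves it using only minima either has $R\geq c\Delta K$ or satisfies
\[
R\geq\frac{cKr_k}{\sqrt k}\qquad\text{and}\qquad wQ\geq cdK\sqrt k\qquad\text{for some }k\in[n].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Lemma~\ref{l:upper}. The lower bound in (i) is Lemma~\ref{l:lower} for two agents at distance $\Delta$.

For (ii), let $1\leq k<n$. Given any nonempty set of at most $k$ agents, some agent is at distance at least $r_k$ from it. A greedy choice therefore gives $k+1$ agents at pairwise distance at least $r_k$. By Lemma~\ref{l:lower}, there is an absolute $c'>0$ such that, for every such $k$,
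\begin{equation}\label{eq:either}
R\geq c'Kr_k/\sqrt k\qquad\text{or}\qquad wQ\geq c'dK\sqrt k.
\end{equation}
If the second inequality holds for $k=n-1$, then the assertion holds with $k=n$, since $r_n=0$. Otherwise, take the least $k$ for which it fails, so that the first holds. If $k=1$, then $R\geq c'\Delta K/2$. If $k>1$, then also $wQ\geq c'dK\sqrt{k-1}\geq c'dK\sqrt{k/2}$.
\end{proof}

\begin{remark}
We record three consequences of Theorem~\ref{th:main}, under its assumptions.
\begin{enumerate}
\item Suppose that an algorithm uses on average at most $d/(w\Delta)$ reductions per round. Then $R\geq c\Delta K$, with sums as well as with minima. This covers finite-precision implementations of the linesearches in \cite{adt} whenever their number of trials obeys this bound. In particular, no other use of so few scalars improves the order $1/\varepsilon$ for composite problems.
\item Without neighbour rounds, the optimal number of reductions is of order $dK$ for sums and $dK\sqrt n$ for minima, up to the factor $w$.
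\item On a ring, $r_k$ is of order $n/k$ for $k<n$. Suppose that $Q\leq bR$, where $d/n\leq b\leq d$. Up to constants and the factor $w$, the optimal number of rounds is
\[
K\,\frac db\quad\text{with sums},\qquad K\,n^{1/4}\Big(\frac db\Big)^{3/4}\quad\text{with minima}.
\]
The second value is attained with about $\sqrt{nb/d}$ clusters.
\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{s:conclusion}

In the regime of Assumption~\ref{a:regime}, the value of global sums depends on the graph only through its diameter, whereas the value of global minima depends on its covering radii at all scales. Several points are not settled here. The bounds on $Q$ differ by the word length, which may be taken of order $\log d$. The exponent in the dimension requirement is large, and we have not tried to reduce it. The lower bounds choose where in the network the constants $L_i$ and $G_i$ are placed, so a prescribed placement may allow smaller budgets. Finally, while the lower bounds apply a fortiori to the locally Lipschitz problems of \cite{adt}, the matching algorithm uses the graph and global Lipschitz constants. We do not know whether a linesearch can attain the same budgets without this knowledge.

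\end{document}
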